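\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that a Fixed List Does Not Improve the MAP Scaling
Exponent of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondelli, Hassani, and Urbanke showed that a list of fixed size cannot improve
the scaling exponent of MAP decoding over a binary-input memoryless symmetric
channel, either for linear codes with diverging minimum distance or for polar
codes. Their main theorem is the bound $P(L+1)\ge\frac{3}{16}P(L)^2$, where
$P(L)$ is the error probability with list size $L$ and ties count as errors.
It holds when the minimum distance, or the length of the polar code, is large
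enough in terms of $P(L)$. A short proof of this theorem is given. One
comparison of variances, which yields an inequality of Gladkov, handles all
these channels and all list sizes together, with no appeal to the FKG
inequality and no partition of the code. For polar codes, the estimate of the
minimum distance is replaced by a symmetry argument. Under the original
hypotheses, the constant $3/16$ becomes $7/16$ for linear codes and $1/4$ for
polar codes. The latter bound needs only $P(L)>2Z^N$, where $Z$ is the
Bhattacharyya parameter and $N$ is the block length, and it holds for every
transitive binary linear code.
\end{abstract}

\section{Introduction}

{\bf \em Scaling Exponent.} Suppose that a family of codes has to meet a given
block error probability on a binary-input memoryless output-symmetric channel
(BMSC) of capacity $C$. If the smallest gap $C-R$ at which it does so decays
like $N^{-1/\mu}$ in the block length $N$, then $\mu$ is called its
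\emph{scaling exponent}. The best codes have $\mu=2$ \cite{strassen,ppv}.

{\bf \em Polar Codes and List Decoding.} Ar{\i}kan's polar codes \cite{arikan}
reach capacity more slowly: under successive cancellation (SC) decoding on the
binary erasure channel (BEC), their exponent is estimated at $3.627$
\cite{hau}. Tal and Vardy \cite{tv} obtained large gains at practical lengths
by keeping a list of candidates, which raises the question of whether a list
lowers $\mu$.

For MAP decoding and a list of fixed size, Mondelli, Hassani, and Urbanke
\cite{mhu} proved that it does not. They showed that one more place in the list
can at best square the error probability, up to a constant factor. Their
\emph{Divide and Intersect} method splits the possible lists of wrong codewords
into two families of comparable probability, and then applies the FKG
inequality \cite{fkg} on a lattice of channel outputs. It is carried out for
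the BEC and again for a general BMSC. To reach polar codes, they bound the
minimum distance by estimating extremal compositions of the polarization maps.
We know of no other proof. A different link between list decoding and unique
decoding, which changes the channel parameter and relies on sharp thresholds,
is given in \cite{psw}.

{\bf \em Contribution of the Present Work.} We reprove all the results of
\cite{mhu} on MAP decoding, namely its Theorems 1--3 and Corollary 1, with
better constants and with no further hypothesis.

Consider the random set of wrong codewords that are at least as likely as the
transmitted one. When a single channel output becomes worse, this set can only
grow. Hence, it cannot pass from one set of size $L$ to another: it enters
size $L$ from below and leaves it upwards. Written in terms of variances, this
remark gives
\begin{equation}\label{eq:key}
P(L+1)\ge \tfrac12\,P(L)\bigl(P(L)-\alpha\bigr),
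\end{equation}
where $\alpha$ is the largest probability that the random set equals a
prescribed set of size $L$. The proof is a single induction, about as long as
the usual proof of the Harris inequality, i.e., of FKG for product measures.

It remains to bound $\alpha$. For a linear code, the Bhattacharyya bound does
this at once. For a polar code, either a symmetry moves the prescribed set, so
that it carries at most half of $P(L)$, or the set is invariant, and then it
is exponentially unlikely. The minimum distance of polar codes is never needed.

{\bf \em Earlier Ideas Used Here.} The inequality behind \eqref{eq:key} is not
new. For product measures on $\{0,1\}^N$, our Lemma~\ref{lm:var} is a
rearrangement of Gladkov's strong Harris--Kleitman inequality
\cite[Theorem 2.1]{gladkov}. He also argues by induction on the coordinates,
and he applies the result to the size of a random set in
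\cite[Corollary 4.1]{gladkov}. We prove it in full, in a variance form that
covers real-valued coordinates directly. Computing a variance from two
independent copies of one coordinate is the standard device behind the Harris
and Efron--Stein inequalities. The transitivity of polar codes is due to
Bardet, Dragoi, Otmani, and Tillich \cite{bdot}. The monotonicity of the error
events and the use of the Bhattacharyya bound come from \cite{mhu}. What we add
is the reduction of list decoding to \eqref{eq:key} and the symmetry bound on
$\alpha$.

{\bf \em Organization.} The results are collected in Section~\ref{sec:main}.
Linear codes are treated in Section~\ref{sec:lin}, and polar codes in
Section~\ref{sec:pol}. Section~\ref{sec:further} comments on tightness and on
genie-aided SC decoding, and Section~\ref{sec:concl} concludes. The Appendix
verifies the transitivity of polar codes.

\section{Main Results for MAP List Decoding}\label{sec:main}

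Throughout, $W$ is a BMSC with capacity $C\in(0,1)$ and Bhattacharyya parameter
$Z\in(0,1)$. Its output alphabet may be infinite. We use a binary linear code
$\mathcal C$ of length $N$, rate $R$, and minimum distance $d_{\min}$. By
symmetry, we may suppose that the zero word is sent. If $Y_1,\dots,Y_N$ are the
outputs, then the likelihood ratios
\[
\Lambda_i=\frac{W(Y_i|1)}{W(Y_i|0)}\in[0,\infty)
\]
are i.i.d., and $\EE\sqrt{\Lambda_i}=Z$. A \emph{rival} is a nonzero codeword
that is at least as likely as the zero word. The set of rivals is
\begin{equation}\label{eq:rivals}
\cL=\Bigl\{c\in\mathcal C\setminus\{0\}:\prod_{i:\,c_i=1}\Lambda_i\ge1\Bigr\}.
\end{equation}
The error probability of MAP decoding with list size $L\ge1$ is
\[
P(L)=\PP(|\cL|\ge L).
\]
This is the quantity $P_e^{\rm MAP}(N,R,W,L)$ of \cite{mhu}, where ties are
also resolved against the decoder. It is non-increasing in $L$.

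\subsection{Lower Bounds on the Error Probability}

\begin{teo}[Linear codes]\label{teo:lin}
For every $L\ge1$,
\begin{equation}\label{eq:lin}
P(L+1)\ge\tfrac12\,P(L)\bigl(P(L)-Z^{d_{\min}}\bigr).
\end{equation}
Moreover, let $P_e\in(0,1)$ and suppose that
\begin{equation}\label{eq:hyplin}
P(L)>P_e,\qquad d_{\min}>\frac{\ln(P_e/8)}{\ln Z}.
\end{equation}
Then, with $\kappa=7/16$,
\begin{align}
P(L+1)&\ge\kappa\,P(L)^2,\label{eq:step}\\
P(2L)&\ge\kappa\,P(L)^2\qquad\text{if $W$ is a BEC.}\label{eq:stepbec}
\end{align}
\end{teo}

A code is \emph{transitive} if any coordinate can be sent to any other by a
permutation of the coordinates that preserves the code.

\begin{teo}[Polar and transitive codes]\label{teo:pol}
Let $\mathcal C$ be a polar code for $W$ of any rate or, more generally, a
transitive linear code. Let $P_e\in(0,1)$ and suppose that
\begin{equation}\label{eq:hyppol}
P(L)>P_e,\qquad N\ge\frac{\ln(P_e/2)}{\ln Z}.
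\end{equation}
Then, \eqref{eq:step} and \eqref{eq:stepbec} hold with $\kappa=1/4$.
\end{teo}

Theorem 1 of \cite{mhu} states \eqref{eq:step} and \eqref{eq:stepbec} with
$\kappa=3/16$ under the same hypothesis \eqref{eq:hyplin}. Theorem 2 of
\cite{mhu} states them for polar codes with $\kappa=3/16$ when $P(L)>P_e$ and
$N>2^{\bar n}$, where
\begin{align*}
\bar n&=2\bar m-\ln(1-C)+\sqrt{\ln^2(1-C)-4\bar m\ln(1-C)},\\
2^{\bar m}&=2D\,\frac{\ln(1-Z)}{\ln(1-Z^{4D})},\qquad
D=\frac{\ln(P_e/8)}{\ln Z}.
\end{align*}
That condition implies $N\ge D$, and hence \eqref{eq:hyppol}. Indeed, this is
trivial if $D\le1$, while $D>1$ gives $2^{\bar m}>2D$ and $\bar n\ge2\bar m>0$.
For a fixed channel and $P_e\to0$, the length $2^{\bar n}$ grows at least like
$P_e^{-8}$, whereas the length in \eqref{eq:hyppol} is logarithmic in $1/P_e$.

\begin{cor}[Comparison with $L=1$]\label{cor:any}
Under the hypotheses of either theorem, and with the corresponding $\kappa$,
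\begin{align*}
P(L+1)&\ge\kappa^{2^L-1}P(1)^{2^L},\\
P(2L)&\ge\kappa^{2L-1}P(1)^{2L}\qquad\text{if $W$ is a BEC.}
\end{align*}
\end{cor}

\begin{IEEEproof}
The hypotheses remain true for every list size $j\le L$, because
$P(j)\ge P(L)$. Iterating $\kappa P(j+1)\ge(\kappa P(j))^2$ gives the first
bound. For the second, let $2^l\le L<2^{l+1}$. On the BEC, $P(2L)=P(2^{l+1})$,
as shown in Section~\ref{sub:bec}. Iterating $\kappa P(2j)\ge(\kappa P(j))^2$
over $j=1,2,4,\dots,2^l$ gives
$\kappa P(2L)\ge(\kappa P(1))^{2^{l+1}}\ge(\kappa P(1))^{2L}$.
\end{IEEEproof}

\subsection{Consequence for the Scaling Exponent}

Take a family of codes indexed by $N$ and $R$. Following \cite{mhu}, we say
that MAP decoding obeys a \emph{scaling law} with exponent $\mu$ and mother
curve $f$ if, for each real $z$, we have $P(1)\to f(z)$ as $N\to\infty$ with
$N^{1/\mu}(C-R)=z$.

\begin{teo}[Scaling exponent]\label{teo:scal}
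Assume that such a scaling law holds, fix $z$ and $L$, and take all limits as
above. If the codes are polar or transitive, set $\kappa=1/4$. If they are
linear codes with $d_{\min}\to\infty$, set $\kappa=1/2$. In both cases,
\begin{align*}
\limsup P(L)&\le f(z),\\
\liminf P(L)&\ge\kappa^{2^{L-1}-1}f(z)^{2^{L-1}}.
\end{align*}
\end{teo}

\begin{IEEEproof}
The upper bound follows from $P(L)\le P(1)$. Put $\ell_j=\liminf P(j)$, so that
$\ell_1=f(z)$. It suffices to show that $\ell_{j+1}\ge\kappa\ell_j^2$. If
$d_{\min}\to\infty$, this follows from \eqref{eq:lin}. For polar or transitive
codes, it is trivial when $\ell_j=0$. Otherwise, Theorem~\ref{teo:pol} applies
with $P_e=\ell_j/2$ for all large $N$.
\end{IEEEproof}

Thus, whenever $0<f(z)<1$, the error probability at gap $zN^{-1/\mu}$ stays
away from both $0$ and $1$ for each fixed list size. It is in this sense that
the list leaves the scaling exponent unchanged.

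\section{Proof of the Bounds for Linear Codes}\label{sec:lin}

\subsection{Variance Step: An Inequality for Growing Sets}

The only property of \eqref{eq:rivals} needed in this step is that increasing
a likelihood ratio never removes a rival.

\begin{lemma}[Growing random sets, cf.\ \cite{gladkov}]\label{lm:var}
Let $\Lambda_1,\dots,\Lambda_N$ be independent nonnegative random variables.
Let $\cL$ be a subset of a fixed finite set, given by a measurable function of
$(\Lambda_1,\dots,\Lambda_N)$ that is non-decreasing under inclusion in each
argument. Fix $L\ge1$, let $S$ range over the subsets of size $L$, and put
\[
p=\PP(|\cL|\ge L),\quad q=\PP(|\cL|>L),\quad a_S=\PP(\cL=S).
\]
Then,
\begin{equation}\label{eq:var}
p^2+q^2-\sum_S a_S^2\le 2q.
\end{equation}
\end{lemma}

\begin{IEEEproof}
We use induction on $N$. If $N=0$, the set $\cL$ is deterministic. Both sides
then equal $2$ if $|\cL|>L$, and $0$ otherwise.

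For $N\ge1$, let $\cL_t$ be the set obtained by replacing $\Lambda_N$ with the
number $t$, and let $p(t)$, $q(t)$, $a_S(t)$ be its probabilities. If $s\le t$,
then $\cL_s\subseteq\cL_t$. Hence, $a_S(t)-a_S(s)=u_S-v_S$, where
\[
u_S=\PP(\cL_s\subsetneq S=\cL_t),\qquad v_S=\PP(\cL_s=S\subsetneq\cL_t).
\]
As $S$ varies, the events defining $u_S$ are disjoint, and each implies
$|\cL_s|<L\le|\cL_t|$. Therefore, $\sum_S u_S\le p(t)-p(s)$. The events
defining $v_S$ are disjoint and imply $|\cL_s|\le L<|\cL_t|$, so that
$\sum_S v_S\le q(t)-q(s)$. Since $u_S,v_S\ge0$,
\begin{align*}
\sum_S\bigl(a_S(t)-a_S(s)\bigr)^2
&\le\Bigl(\sum_S u_S\Bigr)^2+\Bigl(\sum_S v_S\Bigr)^2\\
&\le\bigl(p(t)-p(s)\bigr)^2+\bigl(q(t)-q(s)\bigr)^2.
\end{align*}
The first and last expressions are symmetric in $s$ and $t$. Averaging over
two independent copies $s,t$ of $\Lambda_N$ and dividing by $2$, we get
\[
\sum_S\Var a_S(\Lambda_N)\le\Var p(\Lambda_N)+\Var q(\Lambda_N).
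\]
Now $p^2=\EE[p(\Lambda_N)^2]-\Var p(\Lambda_N)$, and likewise for $q$ and
$a_S$. Consequently,
\begin{align*}
p^2+q^2-\sum_S a_S^2
&\le\EE\Bigl[p(\Lambda_N)^2+q(\Lambda_N)^2-\sum_S a_S(\Lambda_N)^2\Bigr]\\
&\le\EE[2q(\Lambda_N)]=2q,
\end{align*}
by the induction hypothesis applied to each $\cL_t$.
\end{IEEEproof}

For the set of rivals, $p=P(L)$ and $q=P(L+1)$. Let $\alpha=\max_S a_S$, with
$\alpha=0$ if there is no set of size $L$. Since $\sum_S a_S\le p$, we have
$\sum_S a_S^2\le\alpha p$. Dropping $q^2$ from \eqref{eq:var} gives
\eqref{eq:key}.

\subsection{Proof of Theorem \ref{teo:lin}: Any BMSC}

For every set $I$ of coordinates, Markov's inequality gives the Bhattacharyya
bound
\begin{equation}\label{eq:bhat}
\PP\Bigl(\prod_{i\in I}\Lambda_i\ge1\Bigr)
\le\EE\prod_{i\in I}\sqrt{\Lambda_i}=Z^{|I|}.
\end{equation}
Taking for $I$ the support of any word of $S$, we see that
$\alpha\le Z^{d_{\min}}$. Hence, \eqref{eq:key} implies \eqref{eq:lin}. Under
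\eqref{eq:hyplin}, we have $Z^{d_{\min}}<P_e/8<P(L)/8$, which gives
\eqref{eq:step} with $\kappa=7/16$.

\subsection{Doubling the List on the BEC}\label{sub:bec}

On the BEC, $\Lambda_i$ is $1$ at an erasure and $0$ elsewhere. Thus,
$\cL\cup\{0\}$ is the subspace of codewords supported on the erasures, and
$|\cL|+1$ is a power of $2$. It follows that $P(L)$ depends only on
$l=\lfloor\log_2L\rfloor$. With $M=2^{l+1}-1$, we obtain
\[
P(M)=P(L),\qquad P(M+1)=P(2L).
\]
The hypotheses \eqref{eq:hyplin} and \eqref{eq:hyppol} involve $L$ only through
$P(L)$, so they pass from $L$ to $M$. Therefore, \eqref{eq:stepbec} is just
\eqref{eq:step} at list size $M$. This completes the proof of
Theorem~\ref{teo:lin}.

\section{Proof of the Bounds for Polar Codes}\label{sec:pol}

\subsection{Symmetry Step: No Set of Rivals Dominates}

\begin{lemma}[Bound on $\alpha$]\label{lm:sym}
For a transitive linear code, $\alpha\le\max\{P(L)/2,\,Z^N\}$.
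\end{lemma}

\begin{IEEEproof}
Let $S$ be a set of $L$ nonzero codewords. Since the $\Lambda_i$ are i.i.d., we
have $a_{\pi S}=a_S$ for every permutation $\pi$ that preserves the code. If
$\pi S\neq S$ for some such $\pi$, then $2a_S=a_S+a_{\pi S}\le P(L)$.

Otherwise, by transitivity, every coordinate lies in the support of the same
number $m\ge1$ of words of $S$. When $\cL=S$, we multiply the inequalities in
\eqref{eq:rivals} over $c\in S$ and find
$(\Lambda_1\cdots\Lambda_N)^m\ge1$. Hence, $a_S\le Z^N$ by \eqref{eq:bhat}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{teo:pol}}

The following fact is from \cite[Section III]{bdot}. A proof is included in the
Appendix, which also shows that ties between synthetic channels are harmless.

\begin{lemma}[Transitivity]\label{lm:trans}
Every polar code for $W$ is transitive.
\end{lemma}

Under \eqref{eq:hyppol}, we have $Z^N\le P_e/2<P(L)/2$. Thus,
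Lemma~\ref{lm:sym} gives $\alpha\le P(L)/2$, and \eqref{eq:key} gives
\eqref{eq:step} with $\kappa=1/4$. The bound \eqref{eq:stepbec} follows by
Section~\ref{sub:bec}. This proves Theorem~\ref{teo:pol}.

\section{Further Results}\label{sec:further}

\subsection{Tightness of the Constants}

Send the direct sum of $k\ge2$ repetition codes of length $d$ over a BEC, and
put $\delta=Z^d$. The number of fully erased blocks is binomial with parameters
$k$ and $\delta$. As $d\to\infty$,
\[
P(1)\sim k\delta,\qquad P(2)\sim\tfrac12k(k-1)\delta^2.
\]
The two sides of \eqref{eq:lin} at $L=1$ are then asymptotically equal. These
codes are transitive. For $k=2$ and large $d$, they satisfy \eqref{eq:hyppol}
with $P_e=2\delta^2$, and $P(2)/P(1)^2\to1/4$. Hence, the constant in
Theorem~\ref{teo:pol} cannot be increased.

\subsection{Genie-Aided SC Decoding on the BEC}

Let $P^{\rm SC}(k)$ be the probability that more than $k$ unfrozen synthetic
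channels erase. This is the error probability of SC decoding with $k$ helps
from a genie. The set of erased unfrozen channels grows with the erasure
pattern, so Lemma~\ref{lm:var} gives
\[
P^{\rm SC}(k+1)\ge\tfrac12P^{\rm SC}(k)\bigl(P^{\rm SC}(k)-Z_*\bigr),
\]
where $Z_*$ is the largest erasure probability of an unfrozen channel. The
further results of \cite[Section V]{mhu} on this decoder also require an upper
bound on $Z_*$. We do not reprove that bound, and so we do not claim a new
proof of those results.

\section{Concluding Remarks}\label{sec:concl}

The lower bounds of \cite{mhu} for MAP list decoding follow from two facts: the
set of rivals grows with the noise, and no single value of this set accounts
for most of the errors. The first fact gives \eqref{eq:key}. The second comes
either from a large minimum distance or from transitivity and a large block
length. Our conclusions on the scaling exponent assume a scaling law and a
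fixed list size, and they do not extend to SC list decoding.

\appendix[Proof of Lemma \ref{lm:trans}]

Let $N=2^n$, and index the rows and columns of
$\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes n}$ by
$\{0,1\}^n$. Row $s$ is the binary function
\[
g_s(x)=\prod_{j:\,s_j=0}(1+x_j).
\]
Its synthetic channel $W^s$ is obtained from $W$ by applying, for
$j=1,\dots,n$, Ar{\i}kan's minus transform if $s_j=0$ and his plus transform if
$s_j=1$. Up to a reordering of the coordinates, the polar code is spanned by
the $NR$ rows with the smallest $Z(W^s)$, with ties broken arbitrarily.

The flips $x_j\mapsto x_j+1$ generate a transitive group. Such a flip fixes
$g_s$ if $s_j=1$. If $s_j=0$, it sends $g_s$ to $g_s+g_{s'}$, where $s'$ is $s$
with its $j$-th bit set to $1$. Hence, it is enough to prove that
$Z(W^{s'})<Z(W^s)$, since $g_{s'}$ is then selected whenever $g_s$ is.

We use the following standard facts about a BMSC $V$.
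\begin{enumerate}
\item The channels $V^\pm$ are BMSCs, with $Z(V^+)=Z(V)^2$ and
$Z(V)\le Z(V^-)\le2Z(V)-Z(V)^2$ \cite{arikan}.
\item The channel $V^-$ is degraded with respect to $V^+$. If $U$ is degraded
with respect to $V$, then so is $U^+$ with respect to $V^+$, and $U^-$ with
respect to $V^-$ \cite[Lemmas 2 and 3]{bdot}.
\end{enumerate}
Write $U\prec V$ if $U$ is degraded with respect to $V$ and $Z(U)>Z(V)$. After
the first $j-1$ transforms, which are common to $s$ and $s'$, we reach a
channel $V$ with $0<Z(V)<1$. The two facts give $V^-\prec V^+$. It remains to
check that both transforms preserve $\prec$.

For the plus transform, this is clear, because it squares $Z$. For the minus
transform, give $V$ a uniform input $X$, call the output $Y$, and set
$\Delta=\EE[(-1)^X|Y]$ and $T(V)=\EE\Delta^2$. Then,
$Z(V)=\EE\sqrt{1-\Delta^2}$. Degradation replaces $\Delta$ by a conditional
expectation of $\Delta$. By the strict form of Jensen's inequality, either
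$\Delta$ is almost surely unchanged, or $Z$ strictly increases and $T$ strictly
decreases. Thus, for a degraded pair, $U\prec V$ is equivalent to $T(U)<T(V)$.
The minus transform multiplies two independent copies of $\Delta$, so it
squares $T$ and preserves $\prec$. \hfill$\blacksquare$

\end{document}
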